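# Dimension-Free Domain Adaptation from Causal Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal generative models are expected to adapt to a new domain because they first identify the mechanism behind the label. We show that in high dimension this identification can be out of statistical reach, and that adaptation succeeds anyway. We study the causal semantic generative model with $D$-dimensional inputs and Gaussian noise of variance $\sigma^2$ per coordinate. Two smooth models can fit the same data to within $\exp(-cD^{1/3})$ while one reads as semantic what the other treats as variation. Yet, under a curvature condition on the clean inputs, any two models that agree to within $\varepsilon$ on labeled training data and unlabeled test data have test predictors within squared distance

$$O\Big(\frac{\sigma^4L^2I}{\log^2(1/\varepsilon)}+\varepsilon^{1/4}\Big).$$

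Here $L$ is the Lipschitz constant of the label mechanism and $I$ is the Fisher divergence between the priors, whose density ratio is bounded. No constant depends on $D$, and the leading term is optimal. Reusing the training predictor costs order $\sigma^4L^2I$, so this determines the worst-case gain from causal invariance. We also treat hard labels and non-log-concave priors.

## 1 Introduction

An input depends both on semantic factors, which cause its label, and on variation factors, which do not. The relation between the two changes across domains. Liu et al. [1] formalized this in the Causal Semantic Generative model (CSG), where only the latent prior changes. They proved that a CSG fitting the training distribution exactly has identified the semantic factor. They deduced that an exact fit to unlabeled test data then gives the optimal test predictor.

No learned model fits exactly. Their argument inverts a convolution, which is unstable, and the intended inputs are images with many thousands of coordinates. This leaves a basic question. *Does a good but imperfect fit imply good test-domain prediction in high dimension, and how much does it gain over ignoring the shift?*

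The natural approach is to make identification quantitative. We show that this fails: two smooth CSGs with incompatible semantic maps can need $\exp(cD^{1/3})$ samples to tell apart. We instead compare the predictions of two models directly, without ever showing that their priors or mechanisms are close. Our contributions are as follows.

- We prove that an approximate fit implies approximate adaptation, uniformly in the dimension (Theorem 4). The rate is optimal in the smooth case and optimal up to an iterated logarithm for rough labels and shifts (Theorem 5). It gives a finite-sample guarantee for likelihood-based adaptation (Corollary 6).
- We separate two kinds of identification from a single domain. The map from clean inputs to semantic factors is not stable uniformly in the dimension (Theorem 1). The posterior of the semantic factor given the observed input is (Theorem 2).

## 2 Related Work

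**Identifiability and latent shift.** The exact guarantees of [1], like those for identifiable VAEs [2], start from equality of distributions. The approximate bounds in [1] are small-noise expansions in the total noise variance $D\sigma^2$, and still assume an exact fit. Proxy methods adapt to latent shift using extra observed variables or several training domains, under rank or completeness conditions [3–5]. Tsai et al. [4] already stress that the latent variable need not be recovered. We use one training domain and no extra variables, and we prove that suitable approximate bridge functions exist.

**Measurement error.** Logarithmic rates under Gaussian noise are classical in fixed dimension [6, 7]. The high-dimensional results we know use linear or low-rank structure [8, 9]. We know of no earlier nonparametric adaptation bound for this model that is uniform in the dimension.

**Tools.** Splitting a Gaussian observation into independent copies is known as data fission [10]. Bridge functions and the product form of their bias come from proximal causal inference [11–13]. Lemma 8(i) adapts the heat-flow computation of Klartag and Putterman [14]. Heat-flow arguments have recently given dimension-free polynomial approximation under strongly log-concave measures [15; 16, Thm. 40], and Lemma 9 uses the same log-convexity idea. Those results concern one fixed measure. Here there are two unknown priors, which may be almost mutually singular. The new steps are to construct *bounded* approximants and to transfer them between the priors through observable losses.

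## 3 The Causal Semantic Generative Model

A CSG has a semantic factor $S$, a variation factor $V$, and

$$Z=f(S,V)\in\mathbb R^D,\qquad X=Z+\sigma\xi,\qquad \mathbb E[Y\mid S,V]=g(S).$$

The map $f$ is injective, $\sigma>0$ is known, and $\xi$ is a standard Gaussian vector independent of $(S,V,Y)$. We take $Y\in[0,1]$; categorical labels are treated one coordinate at a time. Let $p$ be the training law of the *clean input* $Z$, and put $m(z)=\mathbb E[Y\mid Z=z]$, so that $m(Z)=g(S)$.

### 3.1 Causal Invariance and Inference Invariance

Causal invariance says that the test domain changes only the law of $Z$, which we write as $wp$. A *model* $\mathcal M$ consists of $p$, the law of $Y$ given $Z$, and $w$. Plain symbols refer to the training domain, tildes to the test domain, and primes to a second model. Define

$$\operatorname{fit}(\mathcal M,\mathcal M')=\max\{\mathrm{TV}(P_{X,Y},P'_{X,Y}),\ \mathrm{TV}(\tilde P_X,\tilde P'_X)\}.$$

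This involves no test labels. The optimal predictors are $h=\mathbb E[Y\mid X]$ and $\tilde h=\tilde{\mathbb E}[Y\mid X]$. Bayes' rule gives

$$\tilde h=h+\frac{k}{\bar w},\qquad k=\operatorname{Cov}(m(Z),w(Z)\mid X),\qquad \bar w=\mathbb E[w(Z)\mid X]=\frac{d\tilde P_X}{dP_X}.\tag{1}$$

Both $h$ and $\bar w$ can be read from the observed distributions. Inference invariance reuses $h$, which amounts to ignoring the hidden covariance $k$.

### 3.2 Assumptions

**Assumption S (smooth).** The law $p$ has a density, and $e^{-|z|^2/(8\sigma^2)}p(z)$ is log-concave. The function $m:\mathbb R^D\to[0,1]$ is $L$-Lipschitz. The ratio $w$ is $C^1$, with $1/B\le w\le B$ and $\tilde{\mathbb E}|\nabla\log w|^2\le I$.

The condition on $p$ holds for every log-concave density at every noise level. It also holds whenever $\nabla^2\log p\preceq \mathrm{Id}/(4\sigma^2)$ on $\mathbb R^D$.

For the general case, let $X_r=Z+\sigma\sqrt r\,\xi$ have density $p_r$. Put $e_r(\varphi)=\mathbb E\operatorname{Var}(\varphi(Z)\mid X_r)$.

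**Assumption G (general).** We have $0\le w\le B$. For some $K,r_0,a,b\ge0$ and $\alpha,\beta\in[0,1]$,

$$\sigma^2\nabla^2\log p_r\preceq K\,\mathrm{Id}\quad(r_0<r\le2),\qquad e_r(m)\le a^2r^\alpha,\quad e_r(w)\le b^2r^\beta\quad(0<r\le2).$$

The first condition is a one-sided Lipschitz bound on the score. Three examples follow from identity (5) in the appendix.

- Log-concave laws have $K=r_0=0$.
- Mixtures of $N(\mu,\rho^2\mathrm{Id})$ over $|\mu|\le R_0$ have $K=\sigma^2R_0^2/\rho^4$ and $r_0=0$.
- *Every* law on a ball of radius $R_0$ has $K=R_0^2/(\sigma r_0)^2$, for any chosen $r_0>0$.

The other conditions allow discontinuities. For example, a halfspace label has $\alpha=1/2$ if its normal coordinate has a bounded density.

## 4 Method

Our theorems apply to any fitted model that satisfies the assumptions. They rest on the following construction, in which we rescale to $\sigma=1$.

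### 4.1 Splitting One Input into Views

Fix $T\ge2$, and put $s=T/(T-1)\in(1,2]$ and $\tau=30T$. With fresh standard Gaussian noise $\zeta$, set

$$U_0=X+\zeta/\sqrt{T-1},\qquad U_*=X-\sqrt{T-1}\,\zeta .$$

Then $X=U_0/s+U_*/T$. Given $(Z,Y)$, these two views are independent Gaussians with mean $Z$ and variances $s$ and $T$ per coordinate.

Next set $U_i=U_*+\zeta_i$ for $i=1,2,3$, using fresh centered Gaussian noise with covariance $(\tau\,\mathrm{Id}_3-T\mathbf 1\mathbf 1^\top)\otimes\mathrm{Id}_D$. Given $(Z,Y)$, the views $U_0,U_1,U_2,U_3$ are independent, and the last three have variance $\tau$. The randomization is the same in every model, so total variation bounds extend to the views.

### 4.2 Bridges

A *bridge* is a bounded Borel function $A(u_0,u_1)$. Write $A_i=A(U_0,U_i)$ and $\bar A(u,z)=\mathbb E A(u,z+\sqrt\tau\xi)$. Its *error* for a target $\varphi(U_0,Z)$ is $\|\bar A-\varphi\|_2$, under the training law.

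Let $\Gamma$ be a bounded function of $(Y,U_0,U_3)$, and let $\varphi=\mathbb E[\Gamma\mid U_0,Z]$. For any bridges $A$ and $H$, conditional independence gives

$$\mathbb E[A_1A_2-2\Gamma A_1]=\|\bar A-\varphi\|_2^2-\|\varphi\|_2^2,\tag{2}$$

$$\mathbb E[H_1H_2]-2\tilde{\mathbb E}H_1=\|\bar H-w\|_2^2-\|w\|_2^2,\tag{3}$$

$$\tilde{\mathbb E}\Gamma=\tilde{\mathbb E}A_1+\mathbb E[H_2(\Gamma-A_1)]+\mathbb E[(\varphi-\bar A)(w-\bar H)].\tag{4}$$

The left sides of (2) and (3) are observable losses. Their minimizers therefore work nearly as well in every model that fits the data. Identity (4) then recovers labeled test expectations, up to a product of two errors.

## 5 Theory

Throughout, $C$ and $c$ are positive absolute constants. We fix $0<\varepsilon\le e^{-3}$ and write

$$\ell=\log(1/\varepsilon),\qquad \omega=r_0+e^{5K}\,\frac{\log\ell}{\ell}.$$

When two models satisfy an assumption, they do so with the same parameters. All proofs are in Appendix A.

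### 5.1 Identifiability Theory

Semantic identification in [1] requires the semantic coordinate of $f'^{-1}\circ f$ to be constant in $v$.

**Theorem 1 (the semantic map is unstable).** *Let $\sigma=1$ and let $D$ be large. There are two CSGs with scalar semantic factors, satisfying Assumption S with absolute constants, such that:*

1. *$f$, $f'$ and their inverses have derivatives of orders one to three bounded by $C$ in operator norm;*
2. *$\operatorname{fit}(\mathcal M,\mathcal M')\le\exp(-cD^{1/3})$;*
3. *with probability at least $0.99$ under $\mathcal M$, the semantic coordinate of $f'^{-1}(f(S,V))$ equals a fixed coordinate of $V$, which is independent of $S$.*

Thus even a choice between two known candidates can need $\exp(cD^{1/3})$ samples. What the models infer from the *observed* input behaves much better.

**Theorem 2 (the semantic posterior is stable).** *Let two models satisfy Assumption G, with $\mathrm{TV}(P_{X,Y},P'_{X,Y})\le\varepsilon$. For every integer $j\ge1$,*

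$$\mathbb E\,\big|\mathbb E[g(S)^j\mid X]-\mathbb E'[g'(S)^j\mid X]\big|\le Cj^2\big(a\,\omega^{\alpha/2}+\sqrt\varepsilon\big).$$

**Remark.** Moments determine a law on $[0,1]$. So if $r_0=0$ and $\alpha>0$, the posteriors of $g(S)$ and $g'(S)$ merge as $\varepsilon\to0$, uniformly in $D$. For injective $g$, this is the posterior of $S$ up to reparameterization.

### 5.2 OOD Generalization Theory

We first record the error made without adaptation.

**Proposition 3.** *Under Assumption S, $\tilde{\mathbb E}(h-\tilde h)^2\le2\sigma^4L^2I$. Under Assumption G, $\tilde{\mathbb E}|h-\tilde h|\le ab$.*

The first bound is a non-asymptotic counterpart of the generalization bound in [1]. It follows from standard functional inequalities and serves as our baseline.

### 5.3 Domain Adaptation Theory

**Theorem 4 (dimension-free adaptation).** *Suppose $\operatorname{fit}(\mathcal M,\mathcal M')\le\varepsilon$.*

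*(i) If both models satisfy Assumption S, then*

$$\tilde{\mathbb E}(\tilde h-\tilde h')^2\le CB^2\,\frac{\sigma^4L^2I}{\ell^2}+CB^3\varepsilon^{1/4}.$$

*(ii) If both models satisfy Assumption G, then*

$$\tilde{\mathbb E}|\tilde h-\tilde h'|\le C\,ab\,\omega^{(\alpha+\beta)/2}+CB\varepsilon^{1/4}.$$

**Theorem 5 (optimality).** *Let $B\ge2$ and $D\ge1$. In each case below there are two models with the same training prior and label mechanism, and with $\operatorname{fit}\le\varepsilon$.*

*(i) If $\sigma L\le1$ and $\sigma^2I\le1$, they satisfy Assumption S, and $\tilde h-\tilde h'\ge\sigma^2L\sqrt I/(24\ell)$ everywhere.*

*(ii) If $a,b\le1/2$, they satisfy Assumption G with $K=r_0=0$, and $\tilde h-\tilde h'\ge ab\,\ell^{-(\alpha+\beta)/2}/12$ everywhere.*

The adaptation method of [1] optimizes variational bounds on the likelihood of both samples. Theorem 4 covers the exact likelihood version.

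**Corollary 6 (finite samples).** *Let $\mathcal F$ be a finite family of models that satisfy Assumption S and include the truth. Maximize the joint likelihood of $n$ labeled training samples and $n$ unlabeled test samples over $\mathcal F$. If $n\ge C$ and $\log(|\mathcal F|/\delta)\le\sqrt n$, then with probability at least $1-\delta$ the fitted test predictor $\hat h$ satisfies*

$$\tilde{\mathbb E}(\hat h-\tilde h)^2\le CB^2\frac{\sigma^4L^2I}{\log^2n}+CB^3n^{-1/16}.$$

*Conversely, for the parameters of Theorem 5(i) there is a family of two models on which every estimator has error at least $c\sigma^4L^2I/\log^2n$, with probability at least $0.4$ under one of the two.*

**Remarks.** **(1) The gain from causal invariance.** Theorem 5 with $\varepsilon=e^{-3}$ shows that Proposition 3 has the right order. For fixed $B$ and large $n$, adaptation therefore improves the worst-case squared error by a factor of order $\log^2n$, and no method improves it by more. This holds even for families in which Theorem 1 rules out identification.

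**(2) Regularities add.** The exponent in Theorem 4(ii) is $(\alpha+\beta)/2$. An arbitrary label mechanism can be adapted if the shift is regular. An arbitrary bounded shift can be handled if the label mechanism is regular.

**(3) Arbitrary bounded priors.** For any $p$ on a ball of radius $R_0$, choose $r_0$ so that $5K=\frac12\log\ell$. Then $\omega\le CR_0/(\sigma\sqrt{\log\ell})+\log\ell/\sqrt\ell$. This tends to zero slowly, but uniformly in $D$.

Our assumptions concern the law of the clean input. Smoothness of the generator cannot replace them.

**Proposition 7.** *Let $\sigma=1$. For large $D$ divisible by three, there is a CSG with a log-concave prior on $(S,V)$, an affine $g$, and a generator whose bi-Lipschitz constant and first three derivatives are bounded by $C$, with the following property. The two shifts $w=1\pm S/2\in[\frac12,\frac32]$ give $\operatorname{fit}\le\exp(-cD^{1/3})$ but $\tilde{\mathbb E}|\tilde h-\tilde h'|\ge1/13$.*

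## 6 Conclusion and Discussion

Causal invariance supports adaptation in any dimension, including regimes where the data cannot reveal the semantic map. Under our assumptions, fitting both domains is enough. In the smooth case the worst-case benefit is a squared logarithm of the accuracy of that fit.

The results assume known Gaussian noise and a bounded density ratio. They give no efficient algorithm, and reaching a small $\varepsilon$ in high dimension requires a restricted model family. For $r_0=0$ and fixed $K$, we do not know whether the factor $\log\ell$ in Theorem 4(ii) is necessary.

# Appendix

## A Proofs

We rescale to $\sigma=1$ and begin with standard facts.

**Functional inequalities.** A law $\nu$ is $\lambda$-strongly log-concave if $e^{\lambda|z|^2/2}\nu$ is log-concave. Such a law satisfies [17]

$$\operatorname{Var}\varphi\le\lambda^{-1}\mathbb E|\nabla\varphi|^2,\qquad \operatorname{Ent}\varphi^2\le2\lambda^{-1}\mathbb E|\nabla\varphi|^2,\qquad W_2^2(\tilde\nu,\nu)\le2\lambda^{-1}\mathrm{KL}(\tilde\nu\|\nu).$$

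Applying the first (Poincaré) inequality to $(\varphi-\mathbb E\varphi)^2$ gives $\|\varphi-\mathbb E\varphi\|_4\le C\lambda^{-1/2}\|\nabla\varphi\|_4$. Also, $\nu*N(0,t\,\mathrm{Id})$ is $(\lambda^{-1}+t)^{-1}$-strongly log-concave.

**Heat flow.** For $Z\sim\pi$ and an independent Brownian motion $W$, let $\pi_t$ be the density of $Z+W_t$. Put $Q_t\psi(y)=\mathbb E[\psi(Z)\mid Z+W_t=y]$, with norms taken under $\pi_t$. The adjoint of $Q_t$ is $P_t\psi(z)=\mathbb E\psi(z+W_t)$. Differentiation gives

$$\nabla^2\log\pi_t(y)=t^{-2}\operatorname{Cov}(Z\mid Z+W_t=y)-t^{-1}\mathrm{Id}.\tag{5}$$

With $\mathcal Lu=\Delta u+\nabla\log\pi_t\cdot\nabla u$, Bochner's identity reads

$$\int(\mathcal Lu)^2\pi_t=\int\big(\|\nabla^2u\|_{HS}^2-\nabla^2\log\pi_t(\nabla u,\nabla u)\big)\pi_t.\tag{6}$$

For bounded $\psi$, all derivatives of $Q_t\psi$ and $\log\pi_t$ are polynomials in posterior moments of $W_t$, possibly weighted by $\psi$. They lie in every $L^q(\pi_t)$ with $q<\infty$, locally uniformly in $t>0$. This justifies the differentiations and integrations by parts below.

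**Changing models.** If two laws are within $\varepsilon$ in total variation and $|\Phi|\le1$, the expectations of $\Phi$ differ by at most $2\varepsilon$. Its conditional expectations $r,r'$ given a common variable differ by at most $4\varepsilon$ in $L^1$ of either law, because $|r-r'|\,dP\le|r\,dP-r'dP'|+|dP-dP'|$.

Write $d=k-k'$, so $|d|\le B$. Identity (1) gives

$$\bar w(\tilde h-\tilde h')=d+\varrho,\qquad \varrho=\bar w(h-h')+(\tilde h'-h')(\bar w'-\bar w).\tag{7}$$

Here $|\varrho|\le2B$, and $\mathbb E|\varrho|\le8B\varepsilon$ when $\operatorname{fit}\le\varepsilon$. Theorem 4 therefore reduces to bounding $d$.

### A.1 Two Heat-Flow Inequalities

For $\kappa\ge1$ and $0\le t_0\le1/2$, call $\pi$ *$(\kappa,t_0)$-regular* if

$$\nabla^2\log\pi_t\preceq\Big(\frac{\kappa}{(1+t)^2}-\frac1{1+t}\Big)\mathrm{Id}\qquad\text{for all }t>t_0 .$$

**Lemma 8.** *Let $\pi$ be $(\kappa,t_0)$-regular and let $\psi$ be bounded.*

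*(i) If $t>0$ and $2t_0\le t\le1\le\tau$, then*

$$\|Q_t\psi\|_2\le\|\psi\|_2^{1-\theta}\|Q_\tau\psi\|_2^\theta,\qquad \theta=\frac{t}{4e^\kappa\log(1+\tau)}.$$

*(ii) If $\lambda=\sqrt{(1+t)/(2\kappa)}\ge1$, then $\|Q_t\psi\|_{1+\lambda\gamma}\le\|\psi\|_{1+\gamma}$ for all $\gamma>0$. Consequently $\operatorname{Var}Q_t\psi\le\operatorname{Var}\psi/\lambda$, and $\operatorname{Ent}Q_t\psi\le\operatorname{Ent}\psi/\lambda$ for $\psi\ge0$.*

*Proof.* (i) Assume $\psi\neq0$. The function $u=Q_t\psi$ solves $\partial_tu=\frac12\Delta u+\nabla\log\pi_t\cdot\nabla u$. Let $N=\|u\|_2^2$, which is positive because Gaussian convolution is injective, and let $E=\|\nabla u\|_2^2$. As in [14], integration by parts and (6) give $\dot N=-E$ and

$$\dot E=-\int\big(\|\nabla^2u\|_{HS}^2-2\nabla^2\log\pi_t(\nabla u,\nabla u)\big)\pi_t=-\|\mathcal Lu\|_2^2+\int\nabla^2\log\pi_t(\nabla u,\nabla u)\,\pi_t.$$

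Moreover $E^2=\langle u,\mathcal Lu\rangle^2\le N\|\mathcal Lu\|_2^2$. Put

$$\rho(t)=\int_{t_0}^t\frac{e^{-\kappa/(1+r)}}{1+r}\,dr.$$

Regularity now gives $\frac{d}{dt}(E/N)\le(\ddot\rho/\dot\rho)\,E/N$. Hence $\log N$ is a convex function of $\rho$. Since $N\le\|\psi\|_2^2$, the claim holds with exponent $\rho(t)/\rho(\tau)$, and with any smaller positive exponent. Finally, $\rho(t)\ge e^{-\kappa}t/4$ and $\rho(\tau)\le\log(1+\tau)$.

(ii) We follow Gross's argument [18]. By approximation, assume $\psi$ is bounded below by a positive constant. For $r\ge2\kappa-1$, the law $\pi_r$ is $1/(2+2r)$-strongly log-concave. With $u=Q_r\psi$ and $q=1+\gamma\sqrt{(1+r)/(2\kappa)}$,

$$\frac d{dr}\log\|u\|_q=\frac{\dot q\operatorname{Ent}(u^q)-2(q-1)\|\nabla u^{q/2}\|_2^2}{q^2\|u\|_q^q}\le0.$$

The inequality uses $\dot q=(q-1)/(2+2r)$ and the logarithmic Sobolev inequality. Jensen's inequality covers the time up to $2\kappa-1$. Expanding around constant functions gives the variance bound, and differentiating at $\gamma=0$ gives the entropy bound. ∎

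### A.2 Existence of Bounded Bridges

**Lemma 9.** *Suppose the law of $Z$ given $U_0=u$ is $(\kappa,t_0)$-regular for every $u$. Let $1+\tau\ge8\kappa$ and $R>1$, and suppose*

$$t_*:=\max\Big\{2t_0,\ \frac{16e^\kappa\log(1+\tau)}{\log R}\Big\}\le1 .$$

*Let $|\varphi(U_0,Z)|\le M$. Suppose that, for some $\alpha\in[0,1]$,*

$$\mathbb E\operatorname{Var}(\varphi\mid U_0)\le2a^2,\qquad \mathbb E\operatorname{Var}(\varphi\mid U_0,Z+W_t)\le a^2t^\alpha\quad(0<t\le1).$$

*Then $\varphi$ has a bridge with $|A|\le MR$ and error at most $3at_*^{\alpha/2}$.*

*Proof.* For $j\ge0$ put $s_j=2^jt_*$, and let $J$ be the largest index with $s_J\le1$. First condition on $U_0=u$. Let $v_j^2=\mathbb E\operatorname{Var}(\varphi\mid Z+W_{s_j})$ for $j\le J$, and let $v_{J+1}^2=\operatorname{Var}\varphi$. We claim that every bounded $\psi$ satisfies

$$\mathbb E[\psi\varphi]\le\delta(u)\|\psi\|_2+MR\|Q_\tau\psi\|_1,\qquad \delta(u)=v_0+\sum_{j=1}^{J+1}e^{-2^{j-1}}v_j.\tag{8}$$

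Normalize $\|\psi\|_2=1$. If $R\|Q_\tau\psi\|_1\ge1$, the claim is immediate. Otherwise, Hölder's inequality and Lemma 8(ii) give

$$\|Q_\tau\psi\|_2\le\|Q_\tau\psi\|_1^{1/4}\|Q_\tau\psi\|_3^{3/4}\le R^{-1/4}.$$

Let $\psi_j,\varphi_j$ be the conditional expectations given $(Z+W_t)_{t\ge s_j}$, with $\psi_{-1}=\psi$ and $\varphi_{-1}=\varphi$. Lemma 8(i) gives $\|\psi_j\|_2\le e^{-2^j}$ for $0\le j\le J$. By orthogonality of reverse martingale increments,

$$\mathbb E[\psi\varphi]=\sum_{j=0}^J\mathbb E[(\psi_{j-1}-\psi_j)(\varphi_{j-1}-\varphi_j)]+\operatorname{Cov}(\psi_J,\varphi_J)+\mathbb E\psi\,\mathbb E\varphi .$$

The $j$th summand is at most $\|\psi_{j-1}\|_2v_j$. The covariance is at most $\|\psi_J\|_2v_{J+1}$, and the last term is at most $M\|Q_\tau\psi\|_1$. This proves (8).

Now remove the conditioning. Since $2s_J>1$, the hypotheses give

$$\|\delta(U_0)\|_2\le at_*^{\alpha/2}\Big(1+\sum_{j\ge1}2^{(j+1)/2}e^{-2^{j-1}}\Big)\le3at_*^{\alpha/2}.$$

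The set $\{\bar A:|A|\le MR\}$ is convex and weakly compact in $L^2(U_0,Z)$. By duality, its distance from $\varphi$ equals

$$\sup_{\|\psi\|_2\le1}\Big\{\mathbb E[\psi\varphi]-MR\,\mathbb E\big|\mathbb E[\psi\mid U_0,Z+W_\tau]\big|\Big\}.$$

Bounded $\psi(U_0,Z)$ suffice by density. Integrating (8) and applying Cauchy–Schwarz bounds this supremum by $\|\delta(U_0)\|_2$. ∎

**Application under Assumption G.** Let $r_0\le1/4$, and let $\pi$ be the law of $Z$ given $U_0=u$. Observing $U_0$ and $Z+W_t$ is equivalent to one observation with noise variance $r=st/(s+t)$. If $t>2r_0$, then $r_0<r\le2$. Applying (5) to both $p$ and $\pi$ gives

$$\nabla^2\log\pi_t\preceq\Big(\frac{r+Kr^2}{t^2}-\frac1t\Big)\mathrm{Id}=\Big(\frac{Ks^2}{(s+t)^2}-\frac1{s+t}\Big)\mathrm{Id}.$$

Since $1\le s\le2$, the law $\pi$ is $(\kappa,2r_0)$-regular with $\kappa=4K+1$. Since $r\le t$, the variance hypotheses of Lemma 9 hold for $m$ with $(a,\alpha)$ and for $w$ with $(b,\beta)$.

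For Theorems 2 and 4(ii) we choose

$$T=2\kappa\ell^6,\qquad R=\varepsilon^{-1/4}.\tag{9}$$

Then $t_*\le C\omega$, and Lemma 8(ii) applies to $Q_T$ with $\lambda\ge\ell^3$. The case $t_*>1$, which includes $r_0>1/4$, forces $\omega\ge c$ and will be handled directly.

### A.3 Comparing Two Models

Let $\chi=\chi(U_0,U_3)$ satisfy $|\chi|\le M$. Put $m_0=\mathbb E[Y\mid U_0]$ and $\varphi=\bar\chi\,(m-m_0)$. Define $\varphi'$ in the same way in $\mathcal M'$, with the same $\chi$.

**Lemma 10.** *Let $\operatorname{fit}\le\varepsilon$ and $1\le R\le\varepsilon^{-1/2}$. Suppose that, each in its own model, $\varphi$ and $\varphi'$ have bridges bounded by $MR$ with error at most $\delta_1$. Suppose likewise that $w$ and $w'$ have bridges bounded by $BR$ with error at most $\delta_2$. Then*

$$|\mathbb E[\chi d]|\le2\delta_1\delta_2+CMBR\sqrt\varepsilon .$$

*Proof.* Scale to $M=1$. The zero bridge lets us assume $\delta_1\le1$ and $\delta_2\le B$. Put $\Gamma=\chi(Y-m_0)$ and $\Gamma'=\chi(Y-m_0')$. These differ by at most $4\varepsilon$ in $L^1$ of either training law.

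Let $A$ minimize the loss (2) in $\mathcal M$ over $|A|\le R$. On this set, the losses of the two models differ uniformly by at most $CR^2\varepsilon$. Thus the *same* bridge $A$ has error at most $\delta_1$ for $\varphi$ in $\mathcal M$, and at most $\delta_1+CR\sqrt\varepsilon$ for $\varphi'$ in $\mathcal M'$. Similarly, (3) gives one bridge $H$ with errors at most $\delta_2$ and $\delta_2+CBR\sqrt\varepsilon$.

Apply (4) in both models with this pair. The first two terms on the right change by at most $CBR^2\varepsilon$. Cauchy–Schwarz on the third gives

$$|\tilde{\mathbb E}\Gamma-\tilde{\mathbb E}'\Gamma'|\le2\delta_1\delta_2+CBR\sqrt\varepsilon .$$

The views are independent of $(Z,Y)$ given $X$. Hence

$$\mathbb E[\chi k]=\tilde{\mathbb E}[\chi(Y-h)]=\tilde{\mathbb E}\Gamma-\tilde{\mathbb E}[\chi(h-m_0)].$$

The last expectation changes by at most $CB\varepsilon$ between the models. Also $|\mathbb E[\chi k']-\mathbb E'[\chi k']|\le2B\varepsilon$. Subtracting the two identities proves the lemma. ∎

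### A.4 Proof of Theorem 1

Put $N=D-2$ and $\nu=(N/100)^{1/6}\ge1$. Let $\gamma$ be the standard normal density, and define

$$\gamma_\nu(x)=\gamma(x)\Big(1+\frac{\sin\nu x}{4\nu^2}\Big),\qquad G(v)=\frac1{\nu\sqrt N}\sum_{i=1}^N\sin\nu v_i .$$

Direct differentiation gives $-\frac32\le(\log\gamma_\nu)''\le-\frac12$. The first three derivatives of $G$ have operator norm at most one.

The mean of $G$ is zero under $\gamma^{\otimes N}$. Under $\gamma_\nu^{\otimes N}$ it is $\sqrt N(1-e^{-2\nu^2})/(8\nu^3)\ge1$. By Hoeffding's inequality, $G\le1/3$ under the first law and $G\ge2/3$ under the second, each with probability at least $1-e^{-\nu^2/18}$.

In both models, let $Y$ be Bernoulli with logistic mean $g(S)$, and take $w=1$. In $\mathcal M$, let $(S,V_0,\dots,V_N)$ be standard Gaussian and let $f$ be the identity. In $\mathcal M'$, use the prior $\gamma^{\otimes2}\otimes\gamma_\nu^{\otimes N}$. Let $f'$ rotate the first two coordinates through the angle

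$$\tfrac\pi2\,\eta_1(G(v))\,\eta_2(s^2+v_0^2).$$

Here $\eta_1$ and $\eta_2$ are fixed smooth nonincreasing functions. They fall from one to zero on $[\frac13,\frac23]$ and on $[10,11]$, respectively.

The inverse of $f'$ uses the opposite angle, and both maps are the identity when $s^2+v_0^2\ge11$. This proves item 1. The map $f'$ preserves its prior, so both clean-input laws are log-concave and Assumption S holds.

Under $\mathcal M'$ the angle is zero except with probability $e^{-\nu^2/18}$. For independent standard normals $V_1,\xi_1$, we have $|\mathbb E[\sin\nu V_1\mid V_1+\xi_1]|\le e^{-\nu^2/4}$. Hence $\mathrm{TV}(\gamma_\nu*\gamma,\gamma*\gamma)\le e^{-\nu^2/4}$, and

$$\operatorname{fit}\le e^{-\nu^2/18}+Ne^{-\nu^2/4}.$$

This proves item 2. Under $\mathcal M$ the angle is $\pi/2$ with probability at least $1-e^{-5}-e^{-\nu^2/18}$. On that event the first coordinate of $f'^{-1}(S,V)$ is $V_0$, which proves item 3. ∎

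### A.5 Proof of Theorem 2

Use (9). If $t_*>1$, the claim follows from $\mathbb E|\mathbb E[m^j\mid X]-h^j|\le ja$, its primed version, and $\mathbb E|h-h'|\le4\varepsilon$.

Otherwise put $\delta=3at_*^{\alpha/2}$. Since $x^i$ is $i$-Lipschitz on $[0,1]$, Lemma 9 gives bridges $F_i$ for $m^i$ in $\mathcal M$ and $F_i'$ for $m'^i$ in $\mathcal M'$. They are bounded by $R$, their errors are at most $\min(1,i\delta)$, and we take $F_0=F_0'=1$. Each of $\bar F_i,\bar F_i'$ has $L^2$ norm at most two in its own model. It has norm at most three in the other, because $\|\bar A\|_2^2=\mathbb E[A_1A_2]$ is observable.

Fix $|\chi(U_0)|\le1$. Write $[F,G]=\mathbb E[\chi F(U_0,U_1)G(U_0,U_2)]$, and let $[F,G]_Y$ contain an extra factor $Y$. If $i+l+1=j$, then

$$\big|[F_{i+1},F'_l]-[F_i,F'_l]_Y\big|=\big|\mathbb E[\chi(\bar F_{i+1}-m\bar F_i)\bar F'_l]\big|\le6j\delta .$$

In the same way, $|[F_i,F'_l]'_Y-[F_i,F'_{l+1}]'|\le6j\delta$. Changing the model in any bracket costs at most $2R^2\varepsilon=2\sqrt\varepsilon$. Telescoping from $[F_j,1]$ to $[1,F'_j]'$ yields

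$$|\mathbb E[\chi m^j]-\mathbb E'[\chi m'^j]|\le Cj^2(\delta+\sqrt\varepsilon).$$

Take $\chi$ to be the sign of $\mathbb E[m^j\mid U_0]-\mathbb E'[m'^j\mid U_0]$. This proves the theorem with $U_0$ in place of $X$.

Given $U_0$, conditioning on $X$ is the operator $Q_T$. Lemma 8(ii) therefore gives $\|\mathbb E[m^j\mid X]-\mathbb E[m^j\mid U_0]\|_2^2\le2j^2a^2/\ell^3$ in each model. The triangle inequality finishes the proof. ∎

### A.6 Proof of Proposition 3

Under Assumption S, the training posterior given $X$ is $\frac34$-strongly log-concave. The test posterior has density proportional to $w$ with respect to it. The transport and logarithmic Sobolev inequalities give

$$(h-\tilde h)^2\le\tfrac{16}9L^2\,\tilde{\mathbb E}\big[|\nabla\log w|^2\mid X\big].$$

Average over $\tilde P_X$. Under Assumption G, identity (1) gives $\tilde{\mathbb E}|h-\tilde h|=\mathbb E|k|\le\sqrt{e_1(m)e_1(w)}\le ab$. ∎

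### A.7 Proof of Theorem 4(ii)

Use (9). If $t_*>1$, the bound $\mathbb E|d|\le2ab+2B\varepsilon$ suffices. Otherwise apply Lemmas 9 and 10 with $\chi=\operatorname{sign}\mathbb E[d\mid U_0]$. Since $\chi$ and $m_0$ depend only on $U_0$, the conditional variances of $\varphi$ are at most those of $m$, and likewise in $\mathcal M'$. Thus

$$\mathbb E\big|\mathbb E[d\mid U_0]\big|\le18ab\,t_*^{(\alpha+\beta)/2}+CB\varepsilon^{1/4}.\tag{10}$$

It remains to pass from $U_0$ to $X$. Condition on $U_0$, and let $m^\circ,w^\circ$ be $m,w$ centered under this conditional law. Put $F=m^\circ w^\circ$ and $\Sigma=\|m^\circ\|_2\|w^\circ\|_2$. Then

$$k=Q_TF-(Q_Tm^\circ)(Q_Tw^\circ).$$

By Lemma 8(ii), the last product has $L^1$ norm at most $\Sigma/\ell^3$.

The parts $F_\pm$ take values in $[0,B]$, and their means satisfy $\mu_++\mu_-\le\Sigma$. If $\mu_\pm\ge B\varepsilon$, then $\operatorname{Ent}F_\pm\le\mu_\pm\ell$. Pinsker's inequality and Lemma 8(ii) then give

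$$\|Q_TF_\pm-\mu_\pm\|_1\le\sqrt{2\mu_\pm\operatorname{Ent}Q_TF_\pm}\le\sqrt2\,\mu_\pm/\ell .$$

If $\mu_\pm<B\varepsilon$, the same norm is at most $2B\varepsilon$. So, conditionally on $U_0$, the function $k$ is within $3\Sigma/\ell+4B\varepsilon$ of a constant in $L^1$. Since $\mathbb E\Sigma\le2ab$,

$$\mathbb E\big|k-\mathbb E[k\mid U_0]\big|\le Cab/\ell+CB\varepsilon .$$

The same holds for $k'$ under $\mathcal M'$, and hence under $\mathcal M$ at a further cost of $CB\varepsilon$. Add these two bounds to (10), note that $1/\ell\le\omega^{(\alpha+\beta)/2}$, and apply (7). ∎

### A.8 Proof of Theorem 4(i)

For $r\le2$, the posterior given $X_r$ is $(1/r-1/4)$-strongly log-concave. Its covariance is therefore at most $r(1+r/2)\mathrm{Id}$. So the score condition holds with $K=1/2$ and $r_0=0$. The posterior $\pi$ given $U_0$ is $(3,0)$-regular and $\frac14$-strongly log-concave.

Choose

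$$T=108,\qquad R=\varepsilon^{-1/8},\qquad M=BR,\qquad \eta=L\sqrt{BI}/\ell .$$

We will prove

$$\|d\|_2^2\le C\eta^2+CB^2\varepsilon^{1/4}.\tag{11}$$

This suffices, since (7) and $\bar w\ge1/B$ give $\tilde{\mathbb E}(\tilde h-\tilde h')^2\le2B(\|d\|_2^2+16B^2\varepsilon)$.

Note that $\mathbb E|\nabla w|^2\le BI$. The Poincaré inequality gives $\|k\|_2\le CL\sqrt{BI}$ in each model, which proves (11) when $\ell$ is bounded by an absolute constant. We may thus assume $t_*\le1$ in each use of Lemma 9. By Poincaré again, that lemma applies to a bounded Lipschitz target $\varphi$ with $\alpha=1$ and $a^2=2\mathbb E|\nabla_z\varphi|^2$. The resulting error is at most

$$C\|\nabla_z\varphi\|_2/\sqrt\ell .\tag{12}$$

**Step 1: $d$ is nearly orthogonal to smoothed test functions.** Let $|\chi(U_0,U_3)|\le M$, and put $\chi^*=\mathbb E[\chi\mid U_0,U_*]$. This function is the same in both models, and $\bar\chi=P_T\chi^*$, with $P_T$ acting on the second argument.

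Condition on $U_0$. Jensen's inequality gives $\|\bar\chi\|_2\le\|\chi^*\|_2$. Let $G=|\nabla P_{T/2}\chi^*|$. Gaussian integration by parts gives $G^2\le(2/T)P_{T/2}(\chi^{*2})$, so $\|G\|_{L^2(\pi_{T/2})}\le\|\chi^*\|_2$.

By Lemma 8(ii), $Q_{T/2}$ is a contraction from $L^{4/3}$ to $L^2$. Its adjoint $P_{T/2}$ is thus a contraction from $L^2$ to $L^4$. Since $|\nabla\bar\chi|\le P_{T/2}G$, we obtain $\|\nabla\bar\chi\|_4\le\|\chi^*\|_2$. Also $\|m-m_0\|_4\le CL$. Therefore $\varphi=\bar\chi(m-m_0)$ satisfies

$$\|\nabla_z\varphi\|_2\le CL\|\chi^*\|_2 .$$

This persists after averaging over $U_0$, and holds in both models. The norm of $\chi^*$ changes between them by at most $CM\sqrt\varepsilon$. Now apply (12) to $\varphi,\varphi',w,w'$ and use Lemma 10. As $d$ is a function of $(U_0,U_*)$, we get

$$|\mathbb E[\chi^*d]|\le C\eta\|\chi^*\|_2+C\eta^2+CB^2\varepsilon^{1/4}.\tag{13}$$

**Step 2: the gradient of $d$ is controlled by $d$.** Let hats denote centering under the posterior given $X=x$. This posterior is an exponential family in $x$, so

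$$\nabla k=\mathbb E[\hat m\hat w\hat Z],\qquad \nabla^2k=\operatorname{Cov}(\hat m\hat w,\hat Z\hat Z^\top)-\mathbb E[\hat m\hat Z]\,\mathbb E[\hat w\hat Z]^\top-\mathbb E[\hat w\hat Z]\,\mathbb E[\hat m\hat Z]^\top .$$

The $L^4$ Poincaré inequality gives $\|\theta\cdot\hat Z\|_4\le C|\theta|$. For a symmetric matrix $\Theta$ with rows $\Theta_i$, it also gives

$$\big\|\hat Z^\top\Theta\hat Z-\mathbb E[\hat Z^\top\Theta\hat Z]\big\|_4\le C\|\Theta\hat Z\|_4\le C\Big(\sum_i\|\Theta_i\cdot\hat Z\|_4^2\Big)^{1/2}\le C\|\Theta\|_{HS}.$$

Testing against unit vectors and matrices, Hölder's inequality yields

$$|\nabla k|+\|\nabla^2k\|_{HS}\le C\|\hat m\|_4\|\hat w\|_2 .$$

The right side is at most $CB$ for every $x$, and its $L^2(P_X)$ norm is at most $CL\sqrt{BI}$. Let $\mathcal L$ be the operator in (6) for $p_1$. Since $-\nabla^2\log p_1\preceq\mathrm{Id}$ by (5), we have $\|\mathcal Lk\|_2\le CL\sqrt{BI}$. The same statements hold in $\mathcal M'$.

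We can now integrate each term by parts in its own model:

$$\begin{aligned}\mathbb E|\nabla d|^2&\le\mathbb E[\nabla d\cdot\nabla k]-\mathbb E'[\nabla d\cdot\nabla k']+CB^2\varepsilon\\&=-\mathbb E[d\,\mathcal Lk]+\mathbb E'[d\,\mathcal L'k']+CB^2\varepsilon\\&\le CL\sqrt{BI}\,\big(\|d\|_2+B\sqrt\varepsilon\big)+CB^2\varepsilon .\end{aligned}\tag{14}$$

**Step 3: $d$ is close to a smoothed test function.** Given $U_0$, the vector $U_*/\sqrt{T+4}$ is $1$-strongly log-concave, hence $(1,0)$-regular. The view $U_3/\sqrt{T+4}$ adds independent noise of variance $29T/(T+4)\ge7$ to it.

Apply Lemma 9 to this pair, with target $d(U_0/s+U_*/T)$. By (12) and (14), there is a function $|\chi|\le M$ with

$$\|d-\chi^*\|_2^2\le\frac C\ell\,\mathbb E|\nabla d|^2\le C\eta\|d\|_2+C\eta^2+CB^2\varepsilon.\tag{15}$$

**Step 4: conclusion.** Write $\|d\|_2^2=\mathbb E[\chi^*d]+\mathbb E[(d-\chi^*)d]$. Bound the first term by (13), using $\|\chi^*\|_2\le\|d\|_2+\|d-\chi^*\|_2$. Bound the second by $\frac14\|d\|_2^2+\|d-\chi^*\|_2^2$. Inserting (15) gives

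$$\tfrac34\|d\|_2^2\le C\eta\|d\|_2+C\eta^2+CB^2\varepsilon^{1/4},$$

which implies (11). ∎

### A.9 Proofs of Theorem 5 and Corollary 6

Let $p$ be standard Gaussian, put $\nu=2\sqrt\ell$, and let $Y$ be Bernoulli. For $a_0,b_0\in[0,\frac12]$, set

$$m(z)=\tfrac12+a_0\sin\nu z_1,\qquad w_\pm(z)=1\pm b_0\sin\nu z_1 .$$

Given $X=x$, we have $Z_1\sim N(x_1/2,1/2)$. Hence $|\mathbb E[\sin\nu Z_1\mid X]|\le e^{-\nu^2/4}=\varepsilon$, and so $\operatorname{fit}\le\varepsilon$. Moreover

$$\operatorname{Var}(\sin\nu Z_1\mid X)\ge\tfrac12-\tfrac12e^{-\nu^2}-e^{-\nu^2/2}\ge\tfrac14 .$$

Since $\bar w_\pm\le3/2$, identity (1) gives $\tilde h_+-\tilde h_-\ge a_0b_0/3$.

For part (i), take $a_0=L/\nu$ and $b_0=\sqrt I/(2\nu)$. The Fisher divergence is then at most $2b_0^2\nu^2\le I$. For part (ii), take $a_0=a\nu^{-\alpha}$ and $b_0=b\nu^{-\beta}$, and use $e_r(\sin\nu z_1)\le\min(1,\nu^2r)$. This proves Theorem 5.

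For the upper bound in Corollary 6, recall that the Hellinger affinity of two laws is at most $\exp(-\mathrm{TV}^2/2)$. Apply Markov's inequality to the square root of the likelihood ratio. A model with $\operatorname{fit}>\varepsilon$ then has likelihood at least that of the truth with probability at most $e^{-n\varepsilon^2/2}$. Take $\varepsilon=\sqrt2\,n^{-1/4}$, sum over $\mathcal F$, and apply Theorem 4(i).

For the lower bound, use the pair above with $\varepsilon=e^{-3}/n$. The two laws of the full sample are within $e^{-3}$ in total variation. Both test densities are at least half the training density. An estimator with squared error below $cL^2I/\ell^2$ would therefore determine the sign. Every test of the sign errs with probability at least $(1-e^{-3})/2>0.4$ under one of the two models. ∎

### A.10 Proof of Proposition 7

Put $N=D/3$ and $\nu=N^{1/6}$. Let $S$ be uniform on $[-1,1]$, let $V\sim N(0,\mathrm{Id}_N)$ be independent of $S$, and let $Y$ be Bernoulli with mean $g(S)=(1+S)/2$. Define

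$$f(s,v)=(v,\ s\,e(v)),\qquad e(v)=N^{-1/2}(\cos\nu v_i,\ \sin\nu v_i)_{i\le N}.$$

The vector $e(v)$ has unit length, and its $j$th derivative has norm at most $\nu^j/\sqrt N\le1$ for $j\le3$. On the image of $f$ we have $s=\langle z^{(2)},e(z^{(1)})\rangle$, where the superscripts denote the two blocks. So $f$ has the stated regularity.

Given $X^{(1)}$, the phases $\nu V_i$ modulo $2\pi$ are independent, and each is within $Ce^{-\nu^2/4}$ of uniform in total variation. Replacing them by independent uniform phases changes the law of $(S,X)$ by at most $CNe^{-\nu^2/4}$. After this replacement, $(S,X)$ and $(-S,X)$ have the same law. Hence

$$\mathbb E\big|\mathbb E[S\mid X]\big|\le CNe^{-\nu^2/4}.$$

This bounds the fit, and it shows that $\mathbb E\operatorname{Var}(S\mid X)\to1/3$. By (1), and since $\bar w_++\bar w_-=2$,

$$\tilde h_+-\tilde h_-=\tfrac14\operatorname{Var}(S\mid X)\Big(\frac1{\bar w_+}+\frac1{\bar w_-}\Big)\ge\tfrac12\operatorname{Var}(S\mid X).$$

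Both test densities are at least half the training density. The test expectation of this difference is therefore at least $1/12-o(1)$. ∎
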